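\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A Short Proof of the Bias and Variance Expansions for Differential Equation-Constrained Exponential-Type Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differential equation can reduce a local polynomial fit of any degree to a problem with one unknown. Ge and Braun have given asymptotic formulas for the conditional bias and variance of the resulting estimator under exponential growth. We give a short proof that treats all degrees together. One elementary expansion removes the Taylor polynomial from the finite sums, leaving only ordinary kernel averages. The odd-degree bias and the variance are as previously stated. For even degrees $k\ge2$, the stated bias is incorrect: the term $\lambda/(k+2)$ must be replaced by $\lambda(k+3)/(k+2)$. We also determine the bandwidths for which the corrected even-degree expansion holds under random design.
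\end{abstract}

\noindent\textbf{Keywords:} Nonparametric regression; Local polynomial regression; Differential equations; Asymptotic bias.

\section{Introduction}

Bias and variance expansions guide the choice of both the degree and the bandwidth of a kernel smoother. Since their constants enter these choices, it is useful to have derivations that are short and easy to check.

Fan and Gijbels \cite{FG} present the theory for local polynomial regression. Gozalo and Linton \cite{GL} fit a parametric family locally, and Ding and Wu \cite{DW} use a differential equation (DE) to constrain the coefficients of a local polynomial. Ge and Braun \cite{GB25} developed the latter idea into an estimator of the regression function and gave formulas for its asymptotic bias and variance. Our subject is the version for exponential growth, Theorems 1 and 2 of \cite{GB26}. Corresponding statements appear for linear equations in \cite{GBlin}, with a derivation for degree one, and for nonlinear equations in \cite{GBnon}.

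The argument in \cite{GB26} approximates sums by integrals that contain the full Taylor polynomial, and then expands those integrals. It does so three times: for the bias, for constant error variance, and for variable error variance. The error in passing from sums to integrals is not estimated.

We reverse the order of these steps. The kernel is nonnegative and vanishes outside a window of radius $h$, so a uniform estimate on that window passes directly through a kernel-weighted sum. This removes the Taylor polynomial for every design, before any probability is used. One formula then gives the bias for both parities, and one line gives the variance. The kernel averages that remain, and the mean--variance calculation that evaluates them, are standard \cite[Chapter 3]{FG}. We include that calculation, so no result from the smoothing literature is assumed. The even-degree formula of \cite{GB26} is false as printed, and we prove its corrected form.

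Sections 2--4 set out the model and the estimator. Section 5 states the results and compares them with the earlier formulas. Section 6 checks the corrected constant on an explicit example, and Section 7 comments on misspecification. The Appendix contains the proofs.

\section{Differential Equation-constrained Regression Model}

The data satisfy
\begin{equation}\label{model}
y_i=g(x_i)+\varepsilon_i,\qquad g'(x)=F(x,g(x)),\qquad x_i\in[a,b],\quad i=1,\dots,n.
\end{equation}
Conditionally on $\bx=(x_1,\dots,x_n)$, the errors are uncorrelated, with mean zero and variances $\sigma^2(x_i)$. We allow two kinds of design with density $f$.

In a \emph{random design}, the $x_i$ are independent draws from $f$. In a \emph{fixed design}, $[a,b]$ is divided into consecutive closed intervals $I_1,\dots,I_n$ with $\int_{I_i}f=1/n$, and $x_i$ is any point of $I_i$. Fixed designs are allowed in \cite{GB26} but not defined there. Our definition includes the usual quantile and equally spaced designs.

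\section{Local Exponential Growth Model}

Exponential growth is the case $F(x,g)=\lambda g$ of \eqref{model}. As in the theorems of \cite{GB26}, the rate $\lambda$ is treated as known. At any evaluation point $x_0$, the equation gives
\begin{equation}\label{exp}
g(x_0+u)=g(x_0)e^{\lambda u}.
\end{equation}

\section{Differential Equation-constrained Regression Estimation}

Fix a degree $k\ge0$, a kernel $K$ and a bandwidth $h$. Write
\[
P(t)=\sum_{p=0}^k\frac{t^p}{p!},\qquad u_i=x_i-x_0,\qquad P_i=P(\lambda u_i),\qquad K_i=K(u_i/h).
\]
The $\mathrm{DE}_k$ estimator of \cite{GB25,GB26} is the value of $\alpha$ that minimizes $\sum_i(y_i-\alpha P_i)^2K_i$, namely
\begin{equation}\label{est}
\widehat g_k(x_0)=\frac{\sum_iK_iP_iy_i}{\sum_iK_iP_i^2}.
\end{equation}
We set it to zero if the denominator vanishes, an event whose probability will tend to zero. For $k=0$ it is the Nadaraya--Watson estimator.

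\section{Asymptotic Properties}

Fix $x_0\in(a,b)$, and let $h\to0$ and $nh\to\infty$. We take $n$ large enough that $x_0\in(a+h,b-h)$. The following conditions are implied by the assumptions of \cite{GB26}, and are numbered in the same way.
\begin{enumerate}
\item[(I)] The mean function satisfies \eqref{exp}. Its smoothness is then automatic.
\item[(II)] The density $f$ has a bounded, continuous second derivative, and $f(x_0)>0$.
\item[(III)] The kernel $K$ is a bounded, symmetric probability density that vanishes outside $[-1,1]$. We write $\mu_j=\int w^jK(w)\,dw$ and $R(K)=\int K(w)^2\,dw$.
\item[(IV)] The function $\sigma^2$ is continuous at $x_0$.
\end{enumerate}
For fixed designs only, we also take $K$ to have bounded variation. Some extra regularity is unavoidable there, since (III) alone allows $K$ to vanish at all of the countably many points $\pm u_i/h$. The error due to the design is measured by
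\[
r_n=(nh)^{-1/2}\quad\text{(random design)},\qquad r_n=(nh)^{-1}\quad\text{(fixed design)}.
\]

\subsection{Asymptotic Conditional Bias and Variance}

Put
\[
c_k=\frac{\lambda^{k+1}g(x_0)}{(k+1)!},\qquad
\gamma_k=P'(0)+\frac1{k+2}=
\begin{cases}1/2,&k=0,\\ (k+3)/(k+2),&k\ge1.\end{cases}
\]

\begin{theorem}[Asymptotic Conditional Bias]\label{thm:bias}
Assume (I)--(III). For odd $k$,
\begin{equation}\label{odd}
\Bias(\widehat g_k(x_0)\mid\bx)=c_k\mu_{k+1}h^{k+1}+o_p(h^{k+1}).
\end{equation}
For even $k$,
\begin{equation}\label{even}
\Bias(\widehat g_k(x_0)\mid\bx)=c_k\left(\gamma_k\lambda+\frac{f'(x_0)}{f(x_0)}\right)\mu_{k+2}h^{k+2}+o_p(h^{k+2})+O_p(h^{k+1}r_n).
\end{equation}
In particular, the whole remainder in \eqref{even} is $o_p(h^{k+2})$ if $nh^3\to\infty$. For a fixed design, $nh^2\to\infty$ suffices.
\end{theorem}

\begin{theorem}[Asymptotic Conditional Variance]\label{thm:var}
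Assume (I)--(IV). For every $k$,
\[
\Var(\widehat g_k(x_0)\mid\bx)=\frac{\sigma^2(x_0)R(K)}{nhf(x_0)}+o_p\left(\frac1{nh}\right).
\]
\end{theorem}

For bandwidth conditions, \cite{GB26} refers to \cite{FG}, where $nh^3\to\infty$ is the usual requirement in the even-degree case. Under random design this requirement cannot be weakened.

\begin{proposition}[Necessity of the Bandwidth Condition]\label{prop}
Assume (I)--(III), with a random design, $k$ even and $\lambda g(x_0)\ne0$. If $h^{-k-2}\Bias(\widehat g_k(x_0)\mid\bx)$ converges in probability to a constant, then $nh^3\to\infty$.
\end{proposition}

The proposition is not used in proving the theorems. All three proofs are in the Appendix.

\subsection{Theoretical Comparison of Estimators}

Theorem \ref{thm:var} and formula \eqref{odd} agree with \cite{GB26}. The even-degree formula there has a repeated factor $h^{k+2}$, which we read as a misprint. It also has $1/(k+2)$ in place of $\gamma_k$. That is correct for $k=0$. For even $k\ge2$ it omits the term $c_k\lambda\mu_{k+2}h^{k+2}$, which is nonzero whenever $\lambda g(x_0)\neq0$. The formulas of \cite{GB25,GBlin,GBnon} omit the same term when specialized to exponential growth.

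The two summands of $\gamma_k$ have different sources. The summand $1/(k+2)$ comes from the second term of the Taylor remainder, while $P'(0)$ comes from the weight $P_i$ in \eqref{est}. Theorem 1 of \cite{GB26} contains only the first, and the $\mathrm{DE}_2$ entry in Table 1 of that paper contains only the second. Both are needed.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c}
\hline
\textbf{Method}&\textbf{Leading bias divided by $g(x_0)$}\\ \hline
$\mathrm{DE}_0$&$\lambda\{\frac12\lambda+f'(x_0)/f(x_0)\}\mu_2h^2$\\
$\mathrm{DE}_1$&$\frac12\lambda^2\mu_2h^2$\\
$\mathrm{DE}_2$&$\frac16\lambda^3\{\frac54\lambda+f'(x_0)/f(x_0)\}\mu_4h^4$\\
$\mathrm{DE}_3$&$\frac1{24}\lambda^4\mu_4h^4$\\ \hline
\end{tabular}
\caption{Leading conditional biases when $r_n=o(h)$. The leading variance is the same in every row.}
\label{tab}
\end{table}

Table \ref{tab} lists the first four cases. Under a uniform design, the leading bias of $\mathrm{DE}_2$ is five times that of $\mathrm{DE}_3$. The uncorrected theorem would make them equal.

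\section{A Worked Example}

The corrected constant can be checked by direct integration. Take $g(x)=e^x$, $x_0=0$ and $k=2$, with both $f$ and $K$ uniform on $[-1,1]$. Then $P(u)=1+u+u^2/2$, and $P(u)e^u$ has antiderivative $(1+u^2/2)e^u$. For fixed $h<1$, as $n\to\infty$, the conditional bias converges to
\[
\frac{\int_{-h}^hP(u)e^u\,du}{\int_{-h}^hP(u)^2\,du}-1
=\frac{(1+h^2/2)\sinh(h)/h}{1+2h^2/3+h^4/20}-1
=\frac{h^4}{24}+O(h^6).
\]
Since $\mu_4=1/5$, formula \eqref{even} gives the matching coefficient $\frac16\cdot\frac54\cdot\frac15=\frac1{24}$. The formula in Theorem 1 of \cite{GB26} gives $\frac1{120}$.

\section{Discussion}

The differential equation enters the proof only once, when the residual $g(x_i)-g(x_0)P_i$ is written as a multiple of $e^{\lambda u_i}-P_i$. The variance calculation does not involve $g$ at all. Theorem \ref{thm:var} therefore holds for an arbitrary mean function, including the misspecified models studied in \cite{GB26}.

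Similarly, the reductions \eqref{biasred} and \eqref{varred} below hold for any placement of the design points that gives the window positive weight. To treat another sampling scheme, one only needs to evaluate the same kernel averages. The effect of estimating $\lambda$, or of selecting $h$ from the data, is outside the scope of these theorems.

\section*{Appendix}
\subsection*{Proof of Theorems}

We use one standard fact about kernel averages.

\begin{lemma}\label{lem}
Let $L$ be bounded and measurable, and vanish outside $[-1,1]$. For a fixed design, let $L$ also have bounded variation. Under (II),
\[
\frac1{nh}\sum_iL(u_i/h)=f(x_0)\int L(w)\,dw+hf'(x_0)\int wL(w)\,dw+O_p(h^2+r_n).
\]
\end{lemma}

\begin{proof}
Put $\phi(x)=h^{-1}L((x-x_0)/h)$, so that the left side is $n^{-1}\sum_i\phi(x_i)$. By Taylor's theorem, $\int\phi f=\int L(w)f(x_0+hw)\,dw$ equals the two main terms up to $O(h^2)$. For a random design, the left side has mean $\int\phi f$ and variance at most $n^{-1}\int\phi^2f=O(1/(nh))$, so Chebyshev's inequality applies. For a fixed design, it differs from $\int\phi f$ by $\sum_i\int_{I_i}\{\phi(x_i)-\phi(x)\}f(x)\,dx$. In absolute value this is at most $n^{-1}$ times the total variation of $\phi$, and hence is $O(1/(nh))$.
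\end{proof}

Taking $L(w)=w^jK(w)$ and $L=K^2$ gives
\begin{align}
S_j&:=\frac1{nh}\sum_i(u_i/h)^jK_i=f(x_0)\mu_j+hf'(x_0)\mu_{j+1}+O_p(h^2+r_n),\label{S}\\
T&:=\frac1{nh}\sum_iK_i^2=f(x_0)R(K)+o_p(1).\label{T}
\end{align}
In particular, $S_0\to f(x_0)>0$ in probability, so we may work on the event $S_0>0$.

Only indices with $|u_i|\le h$ contribute to any of our sums, and for these $P_i=1+O(h)$ uniformly. Since $K_i\ge0$, the denominator of \eqref{est} is
\begin{equation}\label{den}
\sum_iK_iP_i^2=nhS_0\{1+O(h)\}.
\end{equation}

\subsubsection*{Proof of Theorem \ref{thm:bias}}

As $t\to0$,
\begin{align*}
P(t)\{e^t-P(t)\}
&=\{1+P'(0)t+O(t^2)\}\,\frac{t^{k+1}}{(k+1)!}\left\{1+\frac{t}{k+2}+O(t^2)\right\}\\
&=\frac{t^{k+1}}{(k+1)!}\{1+\gamma_kt+O(t^2)\}.
\end{align*}
Apply this with $t=\lambda u_i$, where $|u_i|\le h$. By \eqref{exp}, \eqref{est} and \eqref{den},
\begin{align}
\Bias(\widehat g_k(x_0)\mid\bx)
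&=g(x_0)\frac{\sum_iK_iP_i(e^{\lambda u_i}-P_i)}{\sum_iK_iP_i^2}\notag\\
&=c_kh^{k+1}\,\frac{S_{k+1}+\gamma_k\lambda hS_{k+2}+O(h^2)S_0}{S_0\{1+O(h)\}}.\label{biasred}
\end{align}
By \eqref{S}, this equals
\[
c_kh^{k+1}\{1+o_p(1)\}\left\{\mu_{k+1}+h\mu_{k+2}\left(\gamma_k\lambda+\frac{f'(x_0)}{f(x_0)}\right)+O_p(h^2+r_n)\right\}.
\]
The last factor is $\mu_{k+1}+o_p(1)$, which gives \eqref{odd}. For even $k$, symmetry gives $\mu_{k+1}=0$, and the same expression is \eqref{even}. The bandwidth conditions in the theorem say that $r_n=o(h)$. \qed

\subsubsection*{Proof of Theorem \ref{thm:var}}

Uniformly over $|u_i|\le h$, we have $P_i^2\sigma^2(x_i)=\sigma^2(x_0)+o(1)$. The errors are conditionally uncorrelated, so \eqref{den} gives
\begin{equation}\label{varred}
\Var(\widehat g_k(x_0)\mid\bx)=\frac{\sum_iK_i^2P_i^2\sigma^2(x_i)}{(\sum_iK_iP_i^2)^2}
=\frac{\sigma^2(x_0)+o(1)}{nh}\cdot\frac{T}{S_0^2}.
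\end{equation}
By \eqref{S} and \eqref{T}, $T/S_0^2\to R(K)/f(x_0)$ in probability. \qed

\subsection*{Proof of Proposition \ref{prop}}

Suppose instead that $nh^3$ has a finite limit along a subsequence, and restrict to that subsequence. Since $c_k\ne0$, the hypothesis, \eqref{S} and \eqref{biasred} show that $S_{k+1}/h$ converges in probability to a constant. Hence so does
\[
Z_n=\sqrt{nh^3}\,\frac{S_{k+1}}h=\frac1{\sqrt{nh}}\sum_iL(u_i/h),\qquad L(w)=w^{k+1}K(w).
\]
The summands of $Z_n$ are independent and uniformly $O((nh)^{-1/2})=o(1)$. Moreover,
\[
\Var(Z_n)=\int L(w)^2f(x_0+hw)\,dw-h\left\{\int L(w)f(x_0+hw)\,dw\right\}^2\longrightarrow f(x_0)\int L^2>0.
\]
By the Lindeberg central limit theorem, $Z_n-\mathrm EZ_n$ has a nondegenerate normal limit. This is incompatible with $Z_n$ converging in probability to a constant. \qed

\begin{thebibliography}{9}

\bibitem{DW} Ding, A. A., and Wu, H. (2014). Estimation of ordinary differential equation parameters using constrained local polynomial regression. \emph{Statistica Sinica}, 24, 1613--1631.

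\bibitem{FG} Fan, J., and Gijbels, I. (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman \& Hall.

\bibitem{GB25} Ge, C., and Braun, W. J. (2025). Differential equation-constrained local regression for data with sparse design. arXiv:2507.06409.

\bibitem{GB26} Ge, C., and Braun, W. J. (2026). Differential equation-constrained exponential-type local polynomial regression under model misspecification. arXiv:2607.25248.

\bibitem{GBlin} Ge, C., and Braun, W. J. (2026). Local quasi-linear models: kernel differential equation regression and fire data analysis. arXiv:2608.03306.

\bibitem{GBnon} Ge, C., and Braun, W. J. (2026). Nonparametric estimation under general nonlinear ODE constraints: a comparison with parametric ODE-fitting methods. arXiv:2608.05081.

\bibitem{GL} Gozalo, P., and Linton, O. (2000). Local nonlinear least squares: using parametric information in nonparametric regression. \emph{Journal of Econometrics}, 99, 63--106.

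\end{thebibliography}

\end{document}
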